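# What Gradient Alignment Buys: The Exact Dimension Exponent of Zero-Order Optimization with Aligned Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-order (ZO) methods avoid backpropagation, and classically pay a factor of the dimension $d$ for it. Learned direction sampling aims to remove this factor by keeping the sampled directions at a fixed angle $\theta<\pi/2$ from the gradient. We determine how much of the factor such a sampler removes. For non-convex functions with a Lipschitz Hessian, the deterministic query complexity of finding an $\epsilon$-stationary point at high, inverse-polynomial accuracy is
$$d^{\,q(\theta)+o(1)}\,\epsilon^{-3/2},\qquad q(\theta)=\frac{\pi}{3\pi-2\theta}\in\Big(\frac13,\frac12\Big).$$
Known methods have exponent $4/3$ with function values alone and $1/3$ with exact gradients. Thus any constant alignment, however weak or biased, comes within $d^{1/6}$ of the latter bound, while no constant alignment below one reaches it. The main tool is a rule that learns a metric from aligned directions. It also minimizes any strongly convex quadratic with a number of queries linear in $d$ and logarithmic in the condition number.

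## 1 Introduction

Memory-constrained fine-tuning of language models has renewed interest in solving
$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$
with forward passes only (Malladi et al., 2023). Two passes give one directional derivative:
$$\langle \nabla f(x),v\rangle\approx\frac{f(x+\tau v)-f(x-\tau v)}{2\tau}. \tag{2}$$
Its usefulness depends on the *gradient alignment*, the squared cosine of the angle between $v$ and $\nabla f(x)$. An isotropic direction has expected alignment $1/d$, which explains the usual slowdown by a factor of $d$ (Nesterov and Spokoiny, 2017).

Parfenov et al. (2026) proposed learning the mean of the sampling distribution in order to keep the alignment constant. They observed that directional descent then needs $O(\epsilon^{-2})$ steps, as gradient descent does. This raises the question of whether a well-aligned direction is as good as a gradient.

Smoothness alone cannot settle this, because in high dimension $\epsilon^{-2}$ is optimal even with exact gradients (Carmon et al., 2020). With a Lipschitz Hessian, gradient methods can learn curvature and reach the rate $\epsilon^{-3/2}$. They do so by subtracting nearby gradients, which fails when each gradient has a constant relative error.

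We grant the algorithm a successful sampler and find the resulting complexity. The table omits logarithms, problem constants and additive terms.

| Information | Queries | Source |
|---|---|---|
| Function values | $d^{4/3}\epsilon^{-3/2}$ | Adil et al. (2025), with finite differences |
| Values and aligned directions | $\epsilon^{-2}$ | Parfenov et al. (2026) |
| **Values and aligned directions** | $d^{\,q(\theta)+o(1)}\epsilon^{-3/2}$ | **Theorems 2 and 3** |
| Exact gradients | $d^{1/3}\epsilon^{-3/2}$ | Adil et al. (2025) |

The contributions are the following.

- We give a procedure that uses a constant number of aligned directions and either halves a residual or improves a learned metric. The number of improvements is nearly linear in $d$.
- We obtain a ZO method with rate $\epsilon^{-3/2}$, dimension exponent arbitrarily close to $q(\theta)$, and polylogarithmic dependence on the smoothness constant. It works for every $\theta<\pi/2$, and also when alignment holds only in expectation.
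- We prove that no deterministic method has a smaller exponent.

## 2 Related Work

### 2.1 Guided directions and inexact gradients

Maheswaranathan et al. (2019) and Cheng et al. (2021) steer ZO sampling with a prior direction. Ryabchenko et al. (2026) adapt to hints of unknown quality in the non-convex case, with rates between $\epsilon^{-2}$ and $d\epsilon^{-2}$.

An aligned direction together with (2) gives a gradient with relative error $\sin\theta$. Accelerated convex methods are known to tolerate relative errors that shrink with the condition number (Kornilov et al., 2023; Vasin, Tyurin and Gasnikov, 2026). For a fixed error, Vasin and Gasnikov (2026) proved a lower bound on quadratics with condition-number exponent $\pi/(2(\pi-\theta))$. Their obstruction is the one behind our Lemma 5.

### 2.2 Learning and reusing curvature

The rate $\epsilon^{-3/2}$ is due to Nesterov and Polyak (2006). Reusing Hessians gives the factor $d^{1/2}$ in gradient queries (Doikov et al., 2023), which Adil et al. (2025) improved to $d^{1/3}$. Wu et al. (2026) prove lower bounds for gradient–Hessian trade-offs. Zhou (2026) and Zhang et al. (2026) prove dimension-free first-order lower bounds using chains of quadratic blocks. The lowest level of our hard instance follows their design.

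Our algorithm borrows several ideas. The metric update is related to the rules of Widrow and Hoff (1960) and Broyden (1965), and its potential resembles that of Byrd and Nocedal (1989). The momentum is Bode's (1945) constant-phase filter; see Yarotsky (2025) for a related use in optimization. The curvature checks follow the approach of Carmon et al. (2017), and the regularization scales as in Mishchenko (2023).

Unlike the methods that reuse Hessians, ours never has an accurate gradient or Hessian. The new ingredients are a metric update in homogeneous coordinates and a hard instance that reuses its dimensions.

## 3 Algorithm and Theoretical Analysis under Aligned Directions

### 3.1 Notation and Assumptions

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\overline v=v/\|v\|$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz.

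**Assumption 2.** The initial point satisfies $f(x^0)-\inf f\le\Delta$.

**Assumption 3.** For a fixed $\theta\in(0,\pi/2)$, a sampler called at any $x$ returns $v\neq0$ with
$$\langle\overline v,\nabla f(x)\rangle^2\ge\cos^2\theta\,\|\nabla f(x)\|^2.$$

The direction is otherwise arbitrary and may depend on the history. A *query* is one function value or one sampler call. The goal is a point with $\|\nabla f\|\le\epsilon$. Put
$$T=\Delta\sqrt\rho\,\epsilon^{-3/2},\qquad \kappa=L/\sqrt{\rho\epsilon}.$$
Replacing $f(x)$ by $\sqrt\rho\,\epsilon^{-3/2}f(\sqrt{\epsilon/\rho}\,x)$ gives $\rho=\epsilon=1$, $L=\kappa$ and $\Delta=T$. We use this normalization in Section 4 and in the proofs of Theorems 2 and 3.

### 3.2 Motivation

Let $f$ be quadratic with Hessian $A$ and minimizer $x^*$. The step $-A^{-1}\overline v\langle\overline v,\nabla f(x)\rangle$ multiplies the gradient norm by at most $\sin\theta$, whatever the conditioning. We therefore want a matrix $P$ that acts like $A^{-1}$ on the directions we meet.

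Recovering $A$ entry by entry costs order $d^2$ values. Training $P$ by online regression would be cheaper, but the label belonging to $\nabla f(x)$ is the unknown vector $x-x^*$. We avoid this difficulty by carrying the coefficient of $x^*$ as an extra coordinate.

### 3.3 Theoretical Algorithm

Let $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$ be unknown, with $\|b\|\le1$, and fix $c\in(0,1]$. For $\zeta=(s,\omega)\in\mathbb R^d\times\mathbb R$ put $r(\zeta)=As+\omega b$. A *hint* for $\zeta$ is a unit vector $h$ and a number $\beta>0$ such that
$$\langle h,r(\zeta)\rangle\ge\beta\ge c\max\{\|r(\zeta)\|,|\omega|\}. \tag{3}$$
Let $\eta=c^3/4$, and let $N$ be the least positive integer with $Nc^4/4\ge5+\log(8N/c^2)$.

> **Algorithm 1: Metric update**
>
> 1. **Input:** an invertible $P\in\mathbb R^{d\times d}$. Set $W=\binom{P}{0}\in\mathbb R^{(d+1)\times d}$ and $\zeta=(0,1)$.
> 2. **Repeat** Lines 3–6 $N$ times:
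> 3. &emsp;Obtain a hint $(h,\beta)$ for $\zeta$.
> 4. &emsp;$\zeta\leftarrow t\zeta$, where $t\beta$ is the point of $[c,1]$ nearest to $\beta$.
> 5. &emsp;$\zeta\leftarrow\zeta-\eta Wh$.
> 6. &emsp;$W\leftarrow W+\eta\,\zeta h^\top$.
> 7. Let $(p^\top,\omega)$ be the last row of $[W,\zeta]$ and $\sigma$ its norm. Choose a unit vector $e$ with $p=\|p\|e$.
> 8. **Return** the first $d$ rows $P^+$ of $W(I-ee^\top)+\frac1{2\sigma}(\omega We-\|p\|\zeta)e^\top$.

### 3.4 The dynamics of the learned metric

Define $\Phi(P)=\|AP-I\|_F^2-2\log|\det P|$.

**Theorem 1.** *Every completed run of Algorithm 1 satisfies $\Phi(P^+)\le\Phi(P)-1$.*

*Moreover, let $\|A\|\le\Lambda$ and $0<\lambda\le\Lambda$. Starting from $P=I/\Lambda$, perform*
$$U=\lceil d\,(7+2\log(\Lambda/\lambda))\rceil \tag{4}$$
*updates, possibly with different vectors $b$. Then some column $p$ of the result satisfies $\|Ap\|<\lambda\|p\|/2$.*

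**Intuition.** Lines 5 and 6 are two shears that together nearly form a rotation. They preserve the determinant and barely increase the Frobenius norm. The hint makes them increase the trace of $[A,b]W$, and any positive correlation suffices for this.

To apply the theorem, call $\hat F$ a *$c_0$-estimate* of a vector $F$ if $\langle\hat F,F\rangle\ge\|\hat F\|^2$ and $\|\hat F\|\ge c_0\|F\|$. Here $c_0\in(0,1]$.

**Lemma 1.** *Let a map $F:\mathbb R^d\to\mathbb R^d$ be accessible through $c_0$-estimates. Put $\delta=c_0/48$ and $c=c_0/4$, and let $\lambda>0$. Suppose the estimate at $x$ has norm $\beta_0>0$. There is a procedure, called a block, that requests at most $N$ estimates at points $x+s$ with $\|s\|\le\beta_0/(c_0\delta\lambda)$. If each of these displacements satisfies*
$$\|F(x+s)-F(x)-As\|\le\delta\lambda\|s\|,\qquad\|As\|\ge\lambda\|s\|/2, \tag{5}$$
*then the block either finds an estimate of norm at most $\beta_0/2$ and leaves $P$ unchanged, or completes one metric update.*

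**Corollary 1.** *Let $f$ be a quadratic whose Hessian has singular values in $[\lambda,L]$, with $\lambda>0$. Under Assumption 3, the gradient norm can be reduced by a factor $\epsilon\in(0,1)$ with $O_\theta\big(d\log(2L/\lambda)+\log(1/\epsilon)\big)$ queries.*

### 3.5 Convergence Guarantees

**Theorem 2.** *Let Assumptions 1–3 hold and fix $\theta'\in(\theta,\pi/2)$. The deterministic Algorithm 2 returns a point with $\|\nabla f\|\le\epsilon$ after*
$$O_{\theta,\theta'}\Big(\big(d^{\,q(\theta')}\,T+d\big)\log^3(2+d+\kappa+T)\Big)$$
*queries.*

**Theorem 3.** *Fix $\theta\in(0,\pi/2)$ and an integer $r\ge1$. Let $d$ be sufficiently large, $\kappa\ge d$ and $d\le T\le d^r$. Every deterministic algorithm that finds a point with $\|\nabla f\|\le\epsilon$ under Assumptions 1–3 needs*
$$\Omega_{\theta,r}\big(d^{\,q(\theta)}\,T\big)$$
*queries in the worst case. This holds even if exact directional derivatives are also allowed as queries.*

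**Discussion.** Since $q$ is continuous, the complexity is $d^{q(\theta)+o(1)}T$ whenever $\kappa$ and $T$ lie between $d$ and a fixed power of $d$. For example, alignment $1/2$ gives the exponent $2/5$. The guarantee for directional descent is $O(\kappa T)$, so Theorem 2 replaces the condition number $\kappa$ by less than $\sqrt d$.

Theorem 3 gives a polynomial separation from exact gradients for every $\theta>0$. Comparing the two theorems also shows that every constant improvement in alignment saves a power of $d$.

## 4 Zero-order Framework

Algorithm 2 takes proximal steps with a small regularizer $\mu$. Momentum reduces each of them to proximal steps with a larger regularizer $\lambda$. These are solved by Lemma 1, with a metric that stays valid over distances of order $\lambda$.

Put
$$\alpha=\tfrac12(\sin\theta+\sin\theta'),\qquad\gamma=2-2\theta'/\pi,\qquad n=\lceil d^{1/(1+\gamma)}\rceil,\qquad J=\lceil n/\xi\rceil.$$
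Here $1/(1+\gamma)=q(\theta')$, and $\xi>0$ is a sufficiently small constant depending on $\theta,\theta'$. For each power of two $\mu$, called a *level*, define
$$\lambda=n^\gamma\mu,\qquad\nu=\xi\mu,\qquad k(w)=\sum_{j\ge0}k_jw^j=\lambda\big(1-(1-\tfrac1n)w\big)^\gamma.$$
On finite sequences $s=(s_0,\dots,s_{\tau-1})$ let $(Ks)_t=\sum_{j\le t}k_js_{t-j}$ and $\|s\|^2=\sum_t\|s_t\|^2$. Matrices in $\mathbb R^{d\times d}$ act termwise. Write $s^\circ$ for the mean of the $s_t$, and put $\phi=\mu K^{-1}\mathbf1\in\mathbb R^\tau$.

**Readings.** All gradient information comes from the next lemma.

**Lemma 2.** *There is $c_0=c_0(\theta,\theta')\in(0,1]$ with the following property. Given $y,u\in\mathbb R^d$, four queries produce a number $\hat G(y)\ge\|\nabla f(y)\|$. If $\hat G(y)>1$, then $\hat G(y)\le\|\nabla f(y)\|/c_0$, and the same queries either*

- *accept $u$, certifying $\|\nabla f(y)-u\|\le\alpha\|\nabla f(y)\|$, or*
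- *give a $c_0$-estimate of $\nabla f(y)-u$ of norm at least $c_0$.*

**Probes.** Let $z$ be the current outer iterate and $H=\nabla^2f(z)$. To *probe* $s\ne0$, evaluate $f(z\pm\nu\overline s)$. If one value is at most $f(z)-\nu^3/3$, move $z$ there and start a new phase. Otherwise $s$ *passes*, and Taylor's formula gives
$$\langle s,Hs\rangle\ge-\nu\|s\|^2. \tag{6}$$
The zero vector always passes. Linearly many probes suffice to certify a whole trajectory.

**Lemma 3.** *For every length $\tau$ there are $r_1,\dots,r_\tau\in\mathbb R^\tau$, independent of $f$, with the following property. If the test directions $\sum_tr_{j,t}s_t$ of a sequence $s$ all satisfy (6), then*
$$\sin\theta'\,\|Hs\|\le\|(K+H)s\|+2\xi\|Ks\|. \tag{7}$$

Each level stores an anchor $x_\mu$, a metric $P_\mu$ and an update counter. A *reset* sets these to $z$, $I/(\kappa+\lambda)$ and $0$. Put $G(y)=\hat G(y)+\mu\|y-z\|$. In Lines 3, 4 and 8 below, $\hat G$ is read once at each point, with $u=0$, and then reused.

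> **Algorithm 2: ZO descent with a learned metric**
>
> 1. Set $z=x^0$. Whenever any reading gives $\hat G(y)\le1$, stop and **return** $y$.
> 2. **Repeat** (one *phase*):
> 3. &emsp;Take the smallest level with $\hat G(z)\le\xi^3\mu^2$. Reset it if it has no stored metric or if $\|z-x_\mu\|>\delta\lambda/2$. Set $y=z$.
> 4. &emsp;**Repeat** (one *sweep*): set $x=y$ and $G=G(x)$.
> 5. &emsp;&emsp;For $t=0,\dots,J-1$, find $s_t$ such that $u_t=\mu(z-x)-(Ks)_t$ is accepted at $x+s_t$. Leave this loop after step $t$ if $\|s_t\|>G/(\xi\mu)$.
> 6. &emsp;&emsp;Probe the test directions of $(s_t)_t$ and of $(s_t-\phi_ts^\circ)_t$.
> 7. &emsp;&emsp;Set $y=x+s^\circ$ and probe $y-z$.
> 8. &emsp;**Until** $G(y)>G/2$. Then set $z=y$.

In Line 5, $u_t$ is an affine function of $s_t$ with slope $-\lambda$. Starting at $s_t=0$, we run blocks of Lemma 1 with
$$F(x+s_t)=\nabla f(x+s_t)-u_t,\qquad A=\nabla^2f(x_\mu)+\lambda I,\qquad P=P_\mu.$$
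Every displacement in a block is probed before use. We move whenever the estimate halves, and stop at the first acceptance.

If the counter reaches the value $U$ in (4), with $\Lambda=\kappa+\lambda$, we evaluate $f(z\pm\nu\overline p)$ for all columns $p$ of $P_\mu$. We then move $z$ to the best of these points, discard $P_\mu$ and start a new phase.

Parfenov et al. (2026) state alignment in expectation. This is enough for our method.

**Corollary 2.** *Suppose only that each sampled direction has conditional expected alignment at least $\cos^2\theta$, given the past. Then Theorem 2 holds with probability at least $1-\varsigma$, at the cost of an extra factor $O_{\theta,\theta'}(\log((2+d+\kappa+T)/\varsigma))$.*

## 5 Conclusion

With directions at angle $\theta$ to the gradient, the dimension exponent of the $\epsilon^{-3/2}$ rate is exactly $\pi/(3\pi-2\theta)$. A successful sampler therefore removes most of the ZO penalty, but a polynomial part remains.

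The results have three limitations. The lower bound covers deterministic algorithms only. The method stores $d\times d$ matrices and has large constants, so it is a statement about query complexity, and we report no experiments. Finally, we assume alignment at every queried point and do not count the cost of training the sampler.

## Appendix A Missing proofs

### A.1 Learning the metric

**Proof of Theorem 1.** Put $M=[A,b]W$ and $g=r(\zeta)$, and define
$$\mathcal E=\|M-I\|_F^2+\|g\|^2-2\log|\det[W,\zeta]|.$$
Initially $\mathcal E\le\Phi(P)+1$.

*Rescaling.* Line 4 changes $\mathcal E$ by $(t^2-1)\|g\|^2-2\log t$. By (3), $t\|g\|\le1$ if $t>1$, and $t\|g\|\ge1$ if $t<1$. In both cases the change is at most $1-t^{-2}-2\log t\le0$. After this line,
$$\langle h,g\rangle\ge c,\qquad\|g\|\le1/c,\qquad|\omega|\le1/c.$$

*Shears.* Lines 5–6 preserve the determinant. Denote their output by $W',\zeta'$. For any matrix $B$ with $d+1$ columns, expanding the squares gives
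$$\|B[W',\zeta']\|_F^2-\|B[W,\zeta]\|_F^2=\eta^2\big(\|B\zeta'\|^2-\|BWh\|^2\big)\le2\eta^2\|B\zeta\|^2-\tfrac{\eta^2}2\|BWh\|^2. \tag{8}$$
The trace of $M$ changes by $\eta\langle h,g-\eta Mh\rangle\ge\eta c-\eta^2\|Mh\|$. Taking $B=[A,b]$, the change in $\mathcal E$ is at most
$$\frac{2\eta^2}{c^2}-\frac{\eta^2}2\|Mh\|^2-2\eta c+2\eta^2\|Mh\|\le-2\eta c+\frac{4\eta^2}{c^2}=-\frac{c^4}4.$$
Taking $B$ to select the last row gives $\|p'\|^2+\omega'^2\le\|p\|^2+2/c^2$. Hence $\sigma^2\le2N/c^2$ in Line 7. Also $\sigma>0$, since $[W,\zeta]$ is invertible.

*Elimination.* Rotate the pair $(We,\zeta)$ into
$$\sigma^{-1}(\omega We-\|p\|\zeta),\qquad\sigma^{-1}(\|p\|We+\omega\zeta).$$
The last row of $[W,\zeta]$ becomes $(0,\sigma)$. Line 8 halves the first vector of the pair, so $|\det[W,\zeta]|=2\sigma|\det P^+|$.

The matrices $AP^+$ and $M$ agree on $e^\perp$, and $\|AP^+e\|^2\le(\|Me\|^2+\|g\|^2)/4$. Therefore
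$$\|AP^+e-e\|^2\le\tfrac12\|Me\|^2+\tfrac12\|g\|^2+2\le\|Me-e\|^2+\|g\|^2+3.$$
Combining the estimates,
$$\Phi(P^+)\le\mathcal E+3+2\log(2\sigma)\le\Phi(P)+4-Nc^4/4+\log(8N/c^2)\le\Phi(P)-1.$$

*Counting.* Since $\Phi(I/\Lambda)\le4d+2d\log\Lambda$, after $U$ updates $\Phi\le d(2\log\lambda-3)$. Suppose every column satisfies $a_i:=\|Ap_i\|\ge\lambda\|p_i\|/2$. Hadamard's inequality and $(a-1)^2-2\log a\ge-1$ then give
$$\Phi\ge\sum_i\big[(a_i-1)^2-2\log(2a_i/\lambda)\big]\ge d(2\log\lambda-1-2\log2),$$
a contradiction. ∎

**Proof of Lemma 1.** Put $B=\beta_0/c_0\ge\|F(x)\|$ and $R=B/(\delta\lambda)$. Run Algorithm 1 with $b=F(x)/B$.

A hint for $\zeta$ yields one for every nonzero multiple of $\zeta$. We may therefore scale a requested $(s,\omega)$ so that $\omega\ge0$ and $\max\{\omega/B,\|s\|/R\}=1$. Obtain an estimate $\hat F$ at $x+s$, and stop if $\|\hat F\|\le\beta_0/2$.

Otherwise $B<2\|\hat F\|/c_0$, and (5) gives
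$$\lambda\|s\|/4\le\|F(x+s)\|+B\le3\|\hat F\|/c_0.$$
The vector $F(x+s)-r(\zeta)$ is the error in (5) plus $(1-\omega/B)F(x)$. The latter vanishes unless $\|s\|=R$, in which case its norm is at most $B=\delta\lambda\|s\|$. Thus
$$\|F(x+s)-r(\zeta)\|\le2\delta\lambda\|s\|\le\|\hat F\|/2.$$
Take $h=\hat F/\|\hat F\|$ and $\beta=\|\hat F\|/2$. Then $\langle h,r(\zeta)\rangle\ge\beta$, $\|r(\zeta)\|\le3\beta/c_0$ and $\omega\le B\le4\beta/c_0$. This proves (3). ∎

**Proof of Corollary 1.** For quadratics, (2) is exact, and $\overline v\langle\overline v,\nabla f\rangle$ is a $\cos\theta$-estimate of $F=\nabla f$. Condition (5) always holds with $A=\nabla^2f$. Start from $P=I/L$ and run blocks, moving whenever the estimate halves. By Theorem 1, fewer than $U$ blocks update the metric. At most $1+\log_2(1/(\epsilon\cos\theta))$ other blocks are needed. ∎

### A.2 The upper bound

Constants $C,c>0$ depend only on $\theta,\theta'$ and may change between occurrences. Until the end of Lemma 4 they are independent of the choice of $\xi$.

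**Proof of Lemma 2.** Put $g=\nabla f(y)$, $\delta_0=\alpha-\sin\theta$ and $e_0=\delta_0\cos\theta/8$. Draw $v$ at $y$, and let $\Pi$ project onto $\operatorname{span}\{v,u\}$. Then
$$\|\Pi g\|\ge\cos\theta\,\|g\|,\qquad\|g-\Pi g\|\le\sin\theta\,\|g\|.$$
Forward differences with step $e_0/\kappa$ along an orthonormal basis use at most three values. They give $\tilde g$ in this span with $\|\tilde g-\Pi g\|\le e_0$. Set $\hat G=(\|\tilde g\|+e_0)/\cos\theta\ge\|g\|$.

Suppose $\hat G>1$. Then $e_0\le\delta_0\|\tilde g\|/7$, so $\|\tilde g\|\le\frac76\|g\|$ and $\hat G\le2\|g\|/\cos\theta$. Accept if $\|\tilde g-u\|\le\delta_0\|\tilde g\|/2$. In that case
$$\|g-u\|\le\big(\sin\theta+\tfrac34\delta_0\big)\|g\|\le\alpha\|g\|.$$
Otherwise $\|\tilde g-u\|\ge2e_0$. The vector $\hat F=(\tilde g-u)/2$ then satisfies
$$\langle\hat F,g-u\rangle=\langle\hat F,\Pi g-u\rangle\ge\|\hat F\|^2.$$
Finally, $1<\hat G\le C\|\hat F\|$ and $\|g-u\|\le2\|\hat F\|+e_0+\hat G\le C\|\hat F\|$. ∎

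**Properties of the filter.** On the closed unit disc, $|k|\ge\mu$ and $|\arg k|\le\pi-\theta'$. Hence $|k+\ell|\ge\ell\sin\theta'$ for $\ell\ge0$. By Parseval's identity, a lower triangular Toeplitz matrix has norm at most the supremum of its symbol on the disc. Applying this to $1/k$ and $1/(k+\ell)$ gives
$$\|Ks\|\ge\mu\|s\|,\qquad\|(K+\ell)s\|\ge\ell\sin\theta'\,\|s\|\quad(\ell\ge0). \tag{9}$$

We also have
$$\sum_j|k_j|\le4\lambda,\qquad\max_t\|s_t\|\le\frac{\|Ks\|}{\mu\sqrt n},\qquad\|\mathbf1-\phi\|^2\le2n. \tag{10}$$
The first bound follows from the binomial series, as $1<\gamma<2$. For the second, $|\mu/k(w)|\le|n-(n-1)w|^{-1}$, so the squared coefficients of $\mu/k$ sum to at most $1/n$. For the third, $\mu/k$ generates a probability distribution with mean $\gamma(n-1)$, and $\phi$ is its distribution function.

**Proof of Lemma 3.** We use the following theorem (Yakubovich, 1970; Choi et al., 1980). A real symmetric matrix polynomial of degree $2j$ that is positive semidefinite on $\mathbb R$ equals $R(y)^\top R(y)$ for a real, possibly rectangular, matrix polynomial $R$ of degree at most $j$.

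By (9), the $\tau\times\tau$ matrix
$$\mathcal P(\ell)=(K+\ell I)^\top(K+\ell I)-\ell^2\sin^2\theta'\,I$$
is positive semidefinite for $\ell\ge0$. Factor $\mathcal P(y^2)$ with $R(y)=R_0+yR_1+y^2R_2$, and average over $\pm y$. This gives the polynomial identity
$$\mathcal P(\ell)=(R_0+\ell R_2)^\top(R_0+\ell R_2)+\ell R_1^\top R_1.$$
Write $R_1^\top R_1=\sum_{j\le\tau}r_jr_j^\top$. Then $\mathcal P(\ell)\succeq\ell\sum_jr_jr_j^\top$ for every real $\ell$.

Apply this in an eigenbasis of $\tilde H=H+\nu I$. With $y_j=\sum_tr_{j,t}s_t$,
$$\|(K+\tilde H)s\|^2-\sin^2\theta'\,\|\tilde Hs\|^2\ge\sum_j\langle y_j,\tilde Hy_j\rangle\ge0.$$
The triangle inequality and $\nu\|s\|\le\xi\|Ks\|$ give (7). ∎

**Lemma 4.** *For small enough $\xi$, condition (5) holds for every displacement used in a block. A sweep that reaches Line 8 produces $y$ with*
$$\|\nabla f(y)+\mu(y-z)\|^2\le\alpha^2\|\nabla f(y)\|^2+C\sqrt\xi\,G^2. \tag{11}$$
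*If $G(y)>G/2$, then $f(y)\le f(z)-c\,G(y)^2/\mu$.*

**Proof. STEP I: locality.** Every sweep has $G\le\xi^3\mu^2$. Put $R=G/(\xi\mu)$. Then
$$\|x-z\|\le R\le\xi^2\mu,\qquad R^2\le\xi G.$$
When the search for $s_t$ starts, all earlier $s_j$ have norm at most $R$. By (10), $\|F(x)\|\le G+4\lambda R\le5\lambda R$. The block radius at least halves with each move, so all points visited by the search lie within $CR$ of $z$.

For small $\xi$, these points lie within $\delta\lambda$ of $x_\mu$. This gives the first part of (5). By (6), a probed displacement satisfies $\langle s,As\rangle\ge(\lambda-\nu-\delta\lambda)\|s\|^2$, which gives the second part.

**STEP II: stability.** Let $\tau\le J$ be the length of the sequence produced in Line 5. Define
$$g_t=\nabla f(x)+Hs_t,\qquad e_t=g_t-u_t=\nabla f(x)+\mu(x-z)+((K+H)s)_t.$$
By Step I, $\|g_t-\nabla f(x+s_t)\|\le CR^2\le C\xi G$. Acceptance therefore implies
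$$\|e\|\le\alpha\|g\|+C\xi G\sqrt\tau. \tag{12}$$
Consequently,
$$\|(K+H)s\|\le\alpha\|Hs\|+CG\sqrt\tau,\qquad\|Ks\|\le2\|Hs\|+CG\sqrt\tau.$$
Substituting in (7) gives $(\sin\theta'-\alpha-4\xi)\|Hs\|\le CG\sqrt\tau$. Hence
$$\|Hs\|+\|Ks\|+\mu\|s\|\le CG\sqrt\tau. \tag{13}$$
By (10), $\max_t\|s_t\|\le C\xi^{-1/2}G/\mu<R$. The loop was therefore not left early, and $\tau=J$.

**STEP III: averaging.** Put
$$g^\circ=\nabla f(x)+Hs^\circ,\qquad F^\circ=g^\circ+\mu(y-z),\qquad\tilde s_t=s_t-\phi_ts^\circ.$$
By (13), the vectors $Hs^\circ,\mu s^\circ,g^\circ,F^\circ$ have norm at most $CG$. Since $K\phi=\mu\mathbf1$, we have $\|K\tilde s\|\le CG\sqrt J$ and
$$g-\mathbf1g^\circ=H\tilde s+(\phi-\mathbf1)Hs^\circ,\qquad e-\mathbf1F^\circ=(K+H)\tilde s+(\phi-\mathbf1)Hs^\circ.$$
Apply (7) to $\tilde s$, and use (10) and $n\le\xi J$. This yields
$$\|e-\mathbf1F^\circ\|\ge\alpha\|g-\mathbf1g^\circ\|-CG\sqrt{\xi J}. \tag{14}$$

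The vector $\phi'=\mu K^{-\top}\mathbf1$ is $\phi$ in reverse order. Therefore
$$\Big\|\sum_t(e_t-F^\circ)\Big\|=\Big\|\sum_t(1-\phi'_t)(Ks)_t\Big\|\le C\sqrt\xi\,GJ.$$
It follows that
$$\|e\|^2\ge J\|F^\circ\|^2+\|e-\mathbf1F^\circ\|^2-C\sqrt\xi\,G^2J.$$
Also $\|g\|^2=J\|g^\circ\|^2+\|g-\mathbf1g^\circ\|^2\le CG^2J$. Combining these relations with (12) and (14) gives
$$\|F^\circ\|^2\le\alpha^2\|g^\circ\|^2+C\sqrt\xi\,G^2.$$
Since $\|\nabla f(y)-g^\circ\|\le C\xi G$, this proves (11).

**STEP IV: descent.** Expanding (11),
$$2\mu\langle\nabla f(y),z-y\rangle\ge(1-\alpha^2)\|\nabla f(y)\|^2+\mu^2\|y-z\|^2-C\sqrt\xi\,G^2.$$
Unless the algorithm stops, $\hat G(y)\le\|\nabla f(y)\|/c_0$. If $G<2G(y)$ and $\xi$ is small, the right side is thus at least $cG(y)^2$. The probe of $y-z$ gives
$$f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle-\tfrac12(\nu+\|y-z\|)\|y-z\|^2.$$
The subtracted term is at most $C\xi G(y)^2/\mu$, which completes the proof. ∎

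**Proof of Theorem 2.** Fix $\xi$ as above and put $\mathcal L=\log(2+d+\kappa+T)$. Any returned point is correct by Lemma 2, so it remains to count queries.

*Phases.* The value $f(z)$ never increases. Hence $1<\hat G(z)\le\sqrt{2\kappa T}/c_0$, and only $O(\mathcal L)$ levels occur, all with $\mu\ge1$. A nonterminal phase ends in one of three ways.

1. A probe moves $z$ by $\nu$ and decreases $f$ by at least $\nu^3/3\ge c$.
2. A counter reaches $U$. By Theorem 1, some column satisfies $\langle\overline p,H\overline p\rangle\le-\lambda/2+\delta\lambda/2\le-\lambda/4$. Then $z$ moves by $\nu$, and $f$ decreases by at least $\lambda\nu^2/8-\nu^3/6\ge cn^\gamma\mu^3$.
3. Line 8 ends the phase, and $f$ decreases by at least $cG(y)^2/\mu$. Either $\hat G(y)\le\hat G(z)/2$, or this decrease is at least $c\hat G(z)^{3/2}\ge c$.

At most $O(T)$ phases decrease $f$ by a constant, and at most $O(\mathcal L)$ consecutive phases halve $\hat G$. There are therefore $O((T+1)\mathcal L)$ phases.

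In every case, the distance moved is at most $1$ plus a constant times the decrease. In case 3 this uses $G(y)^2/\mu\ge\|y-z\|^2$. The path of $z$ thus has length $O((T+1)\mathcal L)$.

*Learning.* Resetting a level because of distance requires a path of length at least $\delta n^\gamma\mu/2$ since its last reset. Case 2 occurs $O(T/n^\gamma)$ times. Summing over levels, there are $O((1+T/n^\gamma)\mathcal L)$ resets. Each is followed by $O(d\mathcal L)$ updates of that metric and at most one scan of its columns. These cost $O((d+dT/n^\gamma)\mathcal L^2)$ queries.

*Other work.* A phase has $O(\mathcal L)$ sweeps, since $G$ halves and stays above $1$. A sweep has $O(n)$ searches and $O(n)$ further probes. Each search has $O(\mathcal L)$ blocks without an update, because its estimates start polynomially bounded and stay above $c_0$. These cost $O((T+1)n\mathcal L^3)$ queries.

Finally, $d/n^\gamma\le n\le2d^{q(\theta')}$. ∎

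**Proof of Corollary 2.** Fix $\theta<\theta_1<\theta'$. Since alignment is at most $1$, each draw has alignment at least $\cos^2\theta_1$ with conditional probability at least $p_0=\cos^2\theta-\cos^2\theta_1$.

In Lemma 2, project onto the span of $u$ and $m$ draws, and divide the difference step by $\sqrt{m+1}$. A reading now costs $O(m)$ queries. It is valid for the angle $\theta_1$ except with probability $e^{-p_0m}$. A union bound over the query budget of Theorem 2 finishes the proof. ∎

### A.3 The lower bound

Notation in this subsection is local. Put $\gamma=2-2\theta/\pi$, $\beta=\cos\theta/8$ and $\epsilon_0=\beta/8$. Constants depend only on $\theta$ and $r$.

**Proof sketch of Theorem 3.**

**(i)** A quadratic block with condition number $m\asymp n^\gamma$ hides a direction for $n$ queries.

**(ii)** A chain of $m$ blocks costs $mn\asymp d$ queries and lowers the function by only $O(m)$.

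**(iii)** Its Hessian has norm $O(m)$, so it can be replaced over a distance $O(m)$. Low-dimensional registers switch between many such chains in the same coordinates. Each unit of decrease then costs order $n\asymp d^{q(\theta)}$ queries.

**Lemma 5.** *There is $C_0$ such that, for $n\ge1$ and $m\ge C_0n^\gamma$, the space $\mathcal X=\mathbb R^{2n+2}$ carries operators $A_0,Q_0$ and unit vectors $u,w$ with*
$$I\preceq A_0\preceq mI,\qquad\|Q_0-I\|\le\sin\theta,\qquad\langle w,A_0^{-1}u\rangle\ge\beta,\qquad w\perp\mathcal K_n.$$
*Here $\mathcal K_j=\operatorname{span}\{(Q_0A_0)^iQ_0u:0\le i<j\}$.*

**Proof.** The sector $\Sigma_M=\{\zeta\in\mathbb C:|\zeta|\le M,\ |\arg\zeta|\le\theta\}$ has exterior angle $\gamma\pi$ at $0$. Szegő's (1925) extension of Markov's inequality states that every polynomial $P$ of degree at most $n$ satisfies
$$|P'(0)|\le C_1n^\gamma M^{-1}\max_{\Sigma_M}|P|,\qquad C_1=C_1(\theta).$$
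Take $M=5C_1n^\gamma$ and $\Sigma=1+\Sigma_{M+1}$. This set contains $t+\Sigma_M$ for all $t\in[1,2]$.

Suppose a real polynomial of degree less than $n$ were within $1/8$ of $1/\zeta$ on $\Sigma$. Then $P(1)-P(2)\ge1/4$, whereas $|P'|\le9/40$ on $[1,2]$. Hence the best uniform approximant $P_*$ in this class has error greater than $1/8$.

Put $E(\zeta)=1/\zeta-P_*(\zeta)$. By optimality, the origin lies in the convex hull of the vectors $(\operatorname{Re}(E(\zeta)^*\zeta^j))_{j<n}$, taken over the maximizers of $|E|$. Otherwise a separating functional would give a better approximant. By Carathéodory's theorem, $n+1$ maximizers $\zeta_i=|\zeta_i|e^{\mathrm i\varphi_i}$ with convex weights $a_i$ suffice.

On $\mathbb C^{n+1}$ with its real inner product, set
$$A_0=\operatorname{diag}(|\zeta_i|/\cos\varphi_i),\qquad Q_0=\operatorname{diag}(\cos\varphi_i\,e^{\mathrm i\varphi_i}),\qquad b=(\sqrt{a_i})_i.$$
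The two operator bounds follow from $|\varphi_i|\le\theta$ and $1\le|\zeta_i|\le M+2$.

Let $u$ and $w$ be the normalizations of $Q_0^{-1}b$ and $(\sqrt{a_i}E(\zeta_i))_i$. Since $Q_0A_0=\operatorname{diag}(\zeta_i)$, we get $w\perp\mathcal K_n$ and
$$\langle w,A_0^{-1}u\rangle=\frac{\max_\Sigma|E|}{\|Q_0^{-1}b\|}\ge\beta.\qquad∎$$

**Proof of Theorem 3.** Take $n$ large and $m=\lceil C_0n^\gamma\rceil$. Fix two smooth functions.

- The function $a$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. Since $a\ge0$ and $a''$ is bounded, $(a')^2\le Ca$.
- The function $\Theta\ge0$ has compactly supported derivative, with $0\le\Theta'\le1$ and $\Theta'=1$ on $[-3/\beta,3/\beta]$.

We construct quadruples $(h,R,N,\Gamma)$ by induction on a depth $\ell$. The objective will be $h-R-N$, and $\Gamma\in[0,1]$ records whether the instance has been solved. Each quadruple will satisfy
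$$\|\nabla(h-R-N-\sigma\Gamma)\|\le\epsilon_0\ \Longrightarrow\ \Gamma=1,\qquad\text{for every constant }\sigma\in[0,\sup\Theta]. \tag{15}$$

**STEP I: one chain.** Let $y=(y_1,\dots,y_m,y_{\mathcal N})\in\mathcal X^m\oplus\mathcal N$, where $\dim\mathcal N=2mn$. Let $A$ and $Q$ act as $A_0$ and $Q_0$ on each block, and as the identity on $\mathcal N$. Put
$$\Psi_0=1,\qquad\Psi_i=a(2\langle w,y_i\rangle/\beta),\qquad\chi=1-a(\|y\|/m-1).$$
A depth-zero quadruple is any orthogonal change of variables of
$$h=\tfrac m2\|y\|^2,\qquad R=\tfrac12\chi\,\langle y,(mI-A)y\rangle,\qquad N=\sum_{i=1}^m\Psi_{i-1}\Theta(\langle u,y_i\rangle),\qquad\Gamma=\Psi_m.$$
For a constant $p\in[0,1]$, differentiation gives
$$\nabla(h-pR)=p\chi Ay+\lambda y,\qquad\lambda\ge(1-p\chi)m, \tag{16}$$
where the scalar $\lambda$ vanishes if $p=1$ and $\|y\|\le m$. In particular,
$$\langle\nabla(h-pR),y\rangle\ge\|y\|^2. \tag{17}$$
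Also $\|\nabla(N+\sigma\Gamma)\|\le C\sqrt m\le m/2$. The premise of (15) therefore forces $\|y\|<m$.

Suppose $\Gamma<1$, and take the first $i$ with $\Psi_i<1$. Then
$$A_0y_i=a_1u+a_2w+e,\qquad a_1=\Theta'(\langle u,y_i\rangle),\quad a_2\ge0,\quad\|e\|\le\epsilon_0.$$
Cauchy–Schwarz gives $\langle w,A_0^{-1}w\rangle\ge\beta^2$. Hence
$$\beta/2>\langle w,y_i\rangle\ge a_1\beta+a_2\beta^2-\epsilon_0.$$
Thus $a_1<1$ and $a_2<1/\beta$. But then $\|y_i\|\le3/\beta$, which forces $a_1=1$. This contradiction proves (15).

**STEP II: reusing coordinates.** Fix an integer $E\ge1$. Take depth-$\ell$ quadruples $(h,R_e,N_e,\Gamma_e)$, $1\le e\le E$, in the same variables, and put $M=mE^\ell$.

Add registers $z_1,\dots,z_{E+1}\in\mathbb R^{d_1}$ with unit *keys* $k_1,\dots,k_{E+1}$. Write
$$[z]=\sqrt{1+\|z\|^2},\qquad t_e=\langle k_e,z_e\rangle-[z_e]/2.$$
For $1\le e\le E$ define the switches
$$p_e=a\Big(\frac{t_e}M-3\Big)\Big[1-a\Big(\sum_{e<j\le E}a\Big(\frac{t_j}M-2\Big)\Big)\Big],$$
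$$p'_e=a\Big(\frac{t_e}M-4\Big)\Big[1-a\Big(\sum_{e<j\le E}a\Big(\frac{t_j}M-1\Big)\Big)\Big].$$
At each point at most one $p_e$ is positive, and $p'_e>0$ implies $p_e=1$. Where a switch vanishes, so do all its derivatives.

Let $\psi(0)=0$ and $\psi'(t)=a(t)(1-a(t-5M))$. With a constant $B$ chosen in Step III, the new quadruple is
$$h^+=h+\tfrac14\sum_{e\le E+1}[z_e],\qquad R^+=\sum_{e\le E}p_eR_e,\qquad\Gamma^+=a(t_{E+1}),$$
$$N^+=\Theta(\langle k_1,z_1\rangle)+\sum_{e\le E}\Big(p'_e\big[N_e+\Gamma_e\Theta(\langle k_{e+1},z_{e+1}\rangle)\big]+B\psi(t_e)\Big).$$

A depth-$\ell$ instance is thus a tree with $E^\ell$ chains as leaves. For fixed register values, the objective involves at most one leaf. Its dependence on $y$ is
$$\tfrac m2\|y\|^2-pR_{\rm leaf}-p'(N_{\rm leaf}+\sigma\Gamma_{\rm leaf}). \tag{18}$$
Here $p,p'$ are the products of the switches above that leaf, $\sigma$ is a value of $\Theta$, and $p'>0$ implies $p=1$.

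At every fixed depth, with constants independent of $m,E,d_1$, we have
$$0\le R\le\tfrac m2\|y\|^2,\qquad\|\nabla^jR\|\le Cm^{3-j},\qquad\|\nabla^j\Gamma\|\le C\quad(0\le j\le3),$$
$$0\le N\le CM,\qquad\|\nabla N\|\le CM,\qquad\|\nabla^2N\|+\|\nabla^3N\|\le C. \tag{19}$$
At depth zero, use the cutoff for $R$, and split $N$ into even and odd terms. Within each group the terms involve disjoint variables, so their derivatives are block diagonal.

For the induction, let $\varphi_j=a(t_j/M-i)$ with $i\ge1$. It varies only where $\|z_j\|\ge M$. Therefore $\|\nabla^l\varphi_j\|\le CM^{-l}$ for $l\le3$, and $\|\nabla\varphi_j\|^2\le C\varphi_j/M^2$. Where $\sum_j\varphi_j\le1$, this sum has gradient of norm at most $C/M$, and its higher derivatives are block diagonal. Every switch thus has $l$-th derivative $O(M^{-l})$ for $l\le3$. The product rule and the disjointness of the switches give (19).

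**STEP III: no early stationary points.** Assume the premise of (15) for the new quadruple, and suppose $t_{E+1}<1$.

If some $\nabla p_j\ne0$, then $0<p_j<1$ and all $p'_i$ vanish. By (17), $\|y\|\le\epsilon_0$, so $R_j\le m$. Together with (19), this shows that the switches contribute at most a constant $C_2$, in absolute value, to the partial derivative in any $t_e$. Choose $B=C_2+1$.

Let $e$ be the largest index with $t_e\ge1$, or $e=0$ if there is none. Suppose first that $e\ge1$. The derivative of $t_e$ along $k_e$ is at least $1/2$. If $t_e\le5M$, the derivative of the objective along $k_e$ is at most $\frac14-\frac12(B-C_2)=-\frac14$, a contradiction. Hence $t_e>5M$ and $p_e=p'_e=1$. The induction hypothesis now gives $\Gamma_e=1$.

Whether or not $e=0$, put $z=z_{e+1}$, $k=k_{e+1}$ and $\hat z=z/[z]$. The gradient in this register is
$$\big(\tfrac14+\tfrac b2\big)\hat z-\big(b+\Theta'(\langle k,z\rangle)\big)k$$
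for some $b\ge0$. Thus $\hat z$ is within $4\epsilon_0\le1/16$ of a nonnegative multiple of $k$.

If $\Theta'(\langle k,z\rangle)=1$, that multiple has norm at least $2$, which is impossible. Hence $\|z\|>3/\beta\ge24$. It follows that $\|\hat z\|>0.99$ and $\langle k,\hat z\rangle>3/4$. Then $t_{e+1}>6$, contradicting $t_{e+1}<1$. This proves (15).

**STEP IV: the adversary.** Let $f=h-R-N$ have depth $\ell\ge1$. We fix its data in depth-first order while the algorithm runs. At an internal node we fix $k_1$, process child $1$, fix $k_2$, and so on, ending with $k_{E+1}$. Processing a leaf means answering $mn$ queries while choosing its rotation.

Each key is chosen so that its value $t$ is negative at all points queried so far. A uniform unit vector satisfies $\langle k,z\rangle>\|z\|/2$ with probability at most $e^{-d_1/8}$. A suitable key therefore exists if
$$E^\ell mn<e^{d_1/8}. \tag{20}$$

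At a given query, all switches of unvisited subtrees consequently vanish nearby. So do the terms $\psi(t)$ for unfixed keys, and the functions $\Gamma$ of unfinished internal nodes. The only unfixed data that could affect the answer are the rotation $O$ of the current leaf and the key following it. That key enters only through a term multiplied by $\Gamma_{\rm leaf}$.

In the unrotated coordinates of the leaf, define the increasing subspaces
$$\mathcal V_{in+j}=\mathcal X^i\oplus\mathcal K_j\quad(0\le i<m,\ 0\le j<n),\qquad\mathcal V_{mn}=\mathcal X^m.$$
If $y\in\mathcal V_l\oplus\mathcal N$ with $l<mn$, Lemma 5 gives
$$\Gamma_{\rm leaf}(y)=0,\qquad\nabla\Gamma_{\rm leaf}(y)=0,\qquad QAy,\ Q\nabla N_{\rm leaf}(y)\in\mathcal V_{l+1}\oplus\mathbb Ry_{\mathcal N}. \tag{21}$$

Before query $l=0,\dots,mn-1$ of this leaf, the isometry $O$ is defined on $\mathcal V_l$ and on at most $2l$ dimensions of $\mathcal N$. Extend it to at most two more dimensions of $\mathcal N$, so that its range contains the $y$-components of the query point and of any queried direction. Then extend it arbitrarily to $\mathcal V_{l+1}$. This determines the value, the requested directional derivative and all derivatives in the registers.

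It remains to answer a sampler call. If the current leaf has $p=0$, return $\nabla f$, which is already determined. Otherwise use (16) and (18), in unrotated coordinates, and return
$$v=\nabla f+O(Q-I)g,\qquad g=p\chi Ay-p'\nabla N_{\rm leaf}(y).$$
Its $y$-component is $O(Qg+\lambda y)$, which is determined by (21). Moreover,
$$\|g+\lambda y\|^2-\|g\|^2\ge\lambda\big(\|y\|^2-p'm\|y\|\big)\ge0.$$
Indeed, if $p'>0$, then $p=1$, and either $\lambda=0$ or $\|y\|\ge m$. Therefore
$$\|v-\nabla f\|\le\sin\theta\,\|g\|\le\sin\theta\,\|\nabla f\|,$$
so $v$ satisfies Assumption 3. After $mn$ queries, complete $O$ arbitrarily.

At all $E^\ell mn$ queried points the root has $\Gamma=0$. By (15), each has $\|\nabla f\|>\epsilon_0$. Treating the output as one more query, every algorithm that uses fewer than $E^\ell mn$ queries fails.

**STEP V: parameters.** Place the initial point at the origin. By (19),
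$$f(0)-\inf f\le CmE^\ell,\qquad\|\nabla^2f\|\le Cm,\qquad\|\nabla^3f\|\le C.$$
Rescaling arguments and values by constants turns $\epsilon_0$ into $1$ and makes the Hessian $1$-Lipschitz. The gap is then at most $C_3mE^\ell$, and the smoothness constant at most $C_3m$, for some $C_3\ge1$.

Take $n=\lfloor c\,d^{1/(1+\gamma)}\rfloor$, with $c\le1$ small enough that the chain dimension $m(4n+2)$ is at most $d/2$. For large $d$ we have $C_3m\le d\le\min\{\kappa,T\}$. Choose
$$\ell=2r,\qquad E=\big\lfloor(T/(C_3m))^{1/\ell}\big\rfloor\in[1,\sqrt d],\qquad d_1=\lceil8(r+2)\log d\rceil.$$
Then (20) holds, and the registers occupy $\ell(E+1)d_1\le d/2$ dimensions. Let $f$ be independent of any remaining coordinates. Assumptions 1–3 hold, and the number of queries required is at least
$$E^\ell mn\ge\frac{Tn}{2^\ell C_3}=\Omega_{\theta,r}\big(d^{\,q(\theta)}T\big).\qquad∎$$
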